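\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Noisy random coordinate descent under a local PL condition:\\ a short proof by induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized quantum circuits are trained with noisy derivatives, and their cost functions can satisfy a Polyak--\L{}ojasiewicz (PL) inequality only locally. In this setting, Ding, Ko, Yao, Lin and Li obtained complexity bounds for random coordinate descent and gradient descent by a two-stage supermartingale argument. This paper proves their theorems from the standard one-step descent estimate and an induction of a few lines. The induction shows that the probability of failure is at most an explicit multiple of the initial loss. It uses no stopping times or martingale inequalities, and it gives stability and convergence together. The assumptions and learning rates are unchanged, and the iteration bound is slightly better.
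\end{abstract}

\section{Introduction}

A variational quantum algorithm tunes the parameters $\bt\in\R^d$ of a circuit $U(\bt)$ in order to minimize a cost function, typically an energy
\[
f(\bt)=\langle\psi_0|U(\bt)^\dagger H\,U(\bt)|\psi_0\rangle .
\]
The partial derivatives of $f$ are estimated separately from measurements, so a gradient costs $d$ times as much as one of its components. Ding, Ko, Yao, Lin and Li~\cite{DKYLL} therefore proposed updating one random coordinate at a time. Their main result is a cost guarantee for this method that is never worse than the corresponding guarantee for gradient descent, and can be better by a factor of $d$. We give a shorter and more elementary proof of that result.

\subsection{Problem setup}

The task is to reach a point where $f\le f_{\min}+\epsilon$, given unbiased estimates of the partial derivatives with bounded variance. The usual analysis relies on the PL inequality $\|\nabla f\|^2\ge2\mu(f-f_{\min})$. A nonconstant periodic function violates this inequality at its maximum~\cite[Remark~2]{DKYLL}, so it is assumed only in a basin $\{f<\delta_f\}$. The difficulty is that noise can push the iterates out of the basin. Hence the one-step estimate for the expected loss cannot simply be iterated.

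\subsection{Optimization methods}

Let $\bg(\bt)$ be a random estimate of $\nabla f(\bt)$, and let $a_1,a_2,\dots$ be deterministic learning rates. From a given point $\bt_1$, noisy gradient descent (GD) and noisy random coordinate descent (RCD) proceed by
\begin{align}
\text{GD:}\qquad \bt_{n+1}&=\bt_n-a_n\,\bg(\bt_n),\label{eq:gd}\\
\text{RCD:}\qquad \bt_{n+1}&=\bt_n-a_n\,g_{i_n}(\bt_n)\,\be_{i_n}.\label{eq:rcd}
\end{align}
Here $\be_1,\dots,\be_d$ is the standard basis. The index $i_n$ is uniform on $\{1,\dots,d\}$ and independent of the past and of $\bg(\bt_n)$.

\subsection{Contribution}

\begin{itemize}
\item We prove a single inequality (Theorem~\ref{thm:main}) that contains the complexity theorems, the stability lemmas and the convergence theorems of~\cite{DKYLL}. These are Theorems~3--4, Lemmas~5--6 and Theorems~7--8 there. The whole proof is in Section~\ref{sec:proof}.

\item The simplification is to iterate a bound on the \emph{failure probability} instead of a bound on the expected loss. The bound has the form $c\,f(\bt_1)$ with $c\ge1/\delta_f$, where $f_{\min}=0$. Outside the basin it is at least $1$, so it holds automatically wherever the PL inequality is unavailable. Escape from the basin therefore needs no separate analysis.

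\item The resulting iteration count is smaller, and it stays finite at the limiting failure probability $f(\bt_1)/\delta_f$ (Table~\ref{tab}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{||c c c||}
\hline
Analysis & Failure probability $\eta$ & Sufficient number of updates\\
\hline
Ding et al.~\cite{DKYLL} & $\eta>f(\bt_1)/\delta_f$ &
$\dfrac{1}{\rho\eta}\log\dfrac{f(\bt_1)}{(\eta-f(\bt_1)/\delta_f)\,\epsilon}$\\[1ex]
\hline
Theorem~\ref{thm:main} & $\eta\ge f(\bt_1)/\delta_f$ &
$\dfrac{1}{\rho}\log\dfrac{f(\bt_1)}{\eta\,\epsilon}$\\[1ex]
\hline
\end{tabular}
\caption{Bounds for a constant learning rate $a$, with $f_{\min}=0$. The rate is $\rho=\mu a/2$ for GD and $\rho=\mu a/(2d)$ for RCD.}
\label{tab}
\end{table}

\subsection{Related works}

\noindent{\bf Descent under the PL condition.}
The PL inequality goes back to Polyak~\cite{Polyak}. Nesterov~\cite{Nesterov} analyzed RCD for convex functions, and Karimi, Nutini and Schmidt~\cite{KNS} treated coordinate and stochastic gradient methods under a global PL condition. Sweke et al.~\cite{Sweke} applied this type of analysis to quantum circuits. Lemma~\ref{lem:descent} below is the standard computation of this literature, and both of its cases appear in~\cite[Appendices~A and~B]{DKYLL}. We do the two cases at once by updating a random set of coordinates, a viewpoint due to Richt\'arik and Tak\'a\v{c}~\cite{RT}.

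\medskip
\noindent{\bf Local convergence analysis.}
The closest work is~\cite{DKYLL}, which contains the only earlier proof of these theorems known to us. It builds a supermartingale from the loss, an indicator and a stopping time, and bounds the probability of escape by a maximal inequality. A second stage combines a decay estimate, Markov's inequality and a decomposition of events into an implicit inequality for the failure probability, which is then resolved by contradiction. Other local analyses of stochastic gradient methods also establish confinement first and a rate afterwards~\cite{MHKC,KoLi,WKAD}. Kassing and Kruse~\cite{KK} obtain asymptotic rates under a local PL condition along trajectories that remain near the minimizers.

\medskip
\noindent{\bf Reach-avoid probabilities.}
Reaching one set before another is a classical problem of stochastic control. Escape bounds of the form $f(\bt_1)/\delta_f$ belong to Kushner's theory of stochastic Lyapunov functions~\cite{Kushner}. \v{Z}ikeli\'c et al.~\cite{Zikelic} derive reach-avoid bounds from a multiplicative decrease condition like that of Lemma~\ref{lem:descent}. Finite-horizon reach-avoid probabilities obey a first-step recursion~\cite{SL}, and bounding them by induction against a comparison function is a known technique; see Mazouz, Laurenti and Lahijanian~\cite[Theorem~3]{MLL}. Our induction is of this kind. What we add is the comparison function~\eqref{eq:main}, and the observation that it yields all the results of~\cite{DKYLL} listed above. No result from these works is assumed in the proof.

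\section{Preliminaries and main results}

\subsection{Notations and assumptions}

We write $\|\cdot\|$ for the Euclidean norm. As in~\cite[Section~3]{DKYLL}, we subtract $f_{\min}$ from $f$ and from the level $\delta_f$. Thus $f_{\min}=0$ and $f\ge0$ on $\R^d$. The three assumptions below are those of~\cite{DKYLL}.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

Let $L_i\le L$ be a Lipschitz constant of $\partial_if$ in the direction $\be_i$, and put $L_{\max}=\max_iL_i$ and $L_{\mathrm{avg}}=\frac1d\sum_iL_i$. Integrating the derivative of $f$ along a segment gives
\begin{equation}\label{eq:taylor}
f(\bt+\bh)\le f(\bt)+\nabla f(\bt)\cdot\bh+\frac L2\|\bh\|^2,
\qquad
f(\bt+t\be_i)\le f(\bt)+t\,\partial_if(\bt)+\frac{L_i}{2}t^2 .
\end{equation}

\begin{assumption}[Noise]\label{as:noise}
Each evaluation of $\bg$ uses fresh, independent randomness. For all $\bt$ and $i$, the estimate $g_i(\bt)$ has mean $\partial_if(\bt)$ and variance at most $\sigma_\infty^2$.
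\end{assumption}

\begin{assumption}[Local PL condition]\label{as:pl}
There are $\mu,\delta_f>0$ such that $\|\nabla f(\bt)\|^2\ge2\mu f(\bt)$ at every point of the basin $\mathcal N=\{\bt: f(\bt)<\delta_f\}$.
\end{assumption}

\subsection{Main result: complexity of GD and RCD}

Fix a precision $0<\epsilon<\delta_f$. The two methods differ in the probability $s$ that a given coordinate is updated, and in the largest learning rate $a_*$ that we allow:
\begin{equation}\label{eq:param}
\begin{aligned}
\text{GD:}&\qquad s=1, &\quad a_*&=\min\Big\{\frac1L,\ \frac{\mu\epsilon}{L\sigma_\infty^2d}\Big\},\\
\text{RCD:}&\qquad s=\frac1d, &\quad a_*&=\min\Big\{\frac1{L_{\max}},\ \frac{\mu\epsilon}{L_{\mathrm{avg}}\sigma_\infty^2d}\Big\}.
\end{aligned}
\end{equation}
A run \emph{succeeds within $T$ updates} if there is an $m\le T+1$ such that $f(\bt_m)\le\epsilon$ and $\bt_1,\dots,\bt_m\in\mathcal N$. Let $F_T$ be the event that it does not.

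\begin{theorem}[Stability and convergence of GD and RCD]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:pl} hold. Run GD or RCD with learning rates $a_n\in[a,a_*]$, where $a>0$, and put $\rho=s\mu a/2$. For every $\bt_1\in\R^d$ and every integer $T\ge0$,
\begin{equation}\label{eq:main}
\PP(F_T)\le c_T\,f(\bt_1),\qquad\text{where}\quad
c_T=\max\Big\{\frac1{\delta_f},\ \frac{e^{-\rho T}}{\epsilon}\Big\}.
\end{equation}
\end{theorem}

A run with $f(\bt_1)\le\epsilon$ succeeds at once. For any other run, \eqref{eq:main} gives success with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:T}
\eta\ge\frac{f(\bt_1)}{\delta_f}
\qquad\text{and}\qquad
T\ge\frac1\rho\log\frac{f(\bt_1)}{\eta\,\epsilon}.
\end{equation}
For $f(\bt_1)/\delta_f<\eta<1$, this threshold for $T$ is smaller than the one in the first row of Table~\ref{tab}. Hence Theorem~\ref{thm:main} implies~\cite[Theorems~7 and~8]{DKYLL}, and their additional condition $a=\mathcal O(d/\mu)$ for RCD is not needed. Choosing $T$ so that $c_T=1/\delta_f$ gives the complexity bounds.

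\begin{corollary}[Complexity of GD and RCD]\label{cor}
Let Assumptions~\ref{as:smooth}--\ref{as:pl} hold, and let $a_n\in[\kappa a_*,a_*]$ for a constant $\kappa\in(0,1]$. With probability at least $1-f(\bt_1)/\delta_f$, each method reaches $f\le\epsilon$ within the following number of updates:
\begin{align*}
T_{\mathrm{GD}}&=\Big\lceil\frac2\kappa\max\Big\{\frac{L\sigma_\infty^2d}{\mu^2\epsilon},\ \frac L\mu\Big\}\log\frac{\delta_f}{\epsilon}\Big\rceil,\\
T_{\mathrm{RCD}}&=\Big\lceil\frac2\kappa\max\Big\{\frac{L_{\mathrm{avg}}\sigma_\infty^2d^2}{\mu^2\epsilon},\ \frac{L_{\max}d}{\mu}\Big\}\log\frac{\delta_f}{\epsilon}\Big\rceil .
\end{align*}
\end{corollary}

This is~\cite[Theorems~3 and~4]{DKYLL}, without the $o(1)$ loss in the probability. (Two misprints in the statements of~\cite{DKYLL} are discussed in Appendix~\ref{app}.) GD spends $d\,T_{\mathrm{GD}}$ partial derivative estimates and RCD spends $T_{\mathrm{RCD}}$. Since $L_{\mathrm{avg}}\le L_{\max}\le L$, we have $T_{\mathrm{RCD}}\le d\,T_{\mathrm{GD}}$. The ratio $d\,T_{\mathrm{GD}}/T_{\mathrm{RCD}}$ tends to $L/L_{\mathrm{avg}}$ as $\epsilon\to0$.

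\section{Proof of main results}\label{sec:proof}

Section~\ref{sec:descent} estimates the effect of one update, and Section~\ref{sec:induction} deduces Theorem~\ref{thm:main} by induction.

\subsection{One-step descent}\label{sec:descent}

\begin{lemma}\label{lem:descent}
In the setting of Theorem~\ref{thm:main}, if $\epsilon<f(\bt_1)<\delta_f$, then $\E f(\bt_2)\le e^{-\rho}f(\bt_1)$.
\end{lemma}

\begin{proof}
Put $\ell_i=L$ for GD and $\ell_i=L_i$ for RCD. The condition $a_1\le a_*$ says that $a_1\ell_i\le1$ for all $i$ and that $a_1\sigma_\infty^2\sum_i\ell_i\le\mu\epsilon$. Each coordinate $i$ is selected with probability $s$, independently of $\bg$, and then moves by $-a_1g_i$. Moreover, $\E g_i=\partial_if$ and $\E g_i^2\le(\partial_if)^2+\sigma_\infty^2$, where all quantities are evaluated at $\bt_1$. So \eqref{eq:taylor} gives
\begin{align*}
\E f(\bt_2)
&\le f(\bt_1)+s\sum_{i=1}^d\Big(-a_1(\partial_if)^2+\frac{\ell_ia_1^2}{2}\big((\partial_if)^2+\sigma_\infty^2\big)\Big)\\
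&\le f(\bt_1)-\frac{sa_1}{2}\big(\|\nabla f\|^2-\mu\epsilon\big).
\end{align*}
By Assumption~\ref{as:pl} and $\epsilon<f(\bt_1)$, the last bracket is at least $\mu f(\bt_1)$. Since $a_1\ge a$, we obtain $\E f(\bt_2)\le(1-\rho)f(\bt_1)\le e^{-\rho}f(\bt_1)$.
\end{proof}

\subsection{Stochastic stability and convergence}\label{sec:induction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $T$, for all starting points and all sequences of learning rates in $[a,a_*]$ at once.

If $f(\bt_1)\le\epsilon$, then $\PP(F_T)=0$. If $f(\bt_1)\ge\delta_f$, or if $T=0$ and $f(\bt_1)>\epsilon$, then $c_Tf(\bt_1)\ge1$. In these cases \eqref{eq:main} is trivial.

Otherwise, $T\ge1$ and $\epsilon<f(\bt_1)<\delta_f$. The run then succeeds within $T$ updates exactly when its continuation from $\bt_2$ succeeds within $T-1$ updates. Given $\bt_2$, the continuation is a run of the same method with rates $a_2,a_3,\dots$. The induction hypothesis and Lemma~\ref{lem:descent} give
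\[
\PP(F_T)=\E\big[\PP(F_T\mid\bt_2)\big]
\le c_{T-1}\,\E f(\bt_2)
\le c_{T-1}e^{-\rho}f(\bt_1)
\le c_T\,f(\bt_1).\qedhere
\]
\end{proof}

\begin{remark}[The stability lemmas]
A run that leaves $\mathcal N$ before reaching $f\le\epsilon$ belongs to every $F_T$. Letting $T\to\infty$ in \eqref{eq:main} shows that this has probability at most $f(\bt_1)/\delta_f$. For a constant rate $a$, the choices $\epsilon=La\sigma_\infty^2d/\mu$ and $\epsilon=L_{\mathrm{avg}}a\sigma_\infty^2d/\mu$ give~\cite[Lemmas~5 and~6]{DKYLL}. Those lemmas are trivial when this $\epsilon$ is at least $\delta_f$.
\end{remark}

\begin{remark}[A step that is avoided]
In~\cite[Appendix~C]{DKYLL}, a process $V_n$ is frozen at the first time $\tau$ at which $f\le\epsilon$. The argument uses the inequality $\E(V_{n+1}\mid\mathcal F_n)\le\big(1-\frac{\mu a}{2}\PP(\tau>n)\big)V_n$, where $\mathcal F_n$ is the history up to step $n$. This is not valid as written, because $V_{n+1}=V_n$ on the event $\{\tau\le n\}\in\mathcal F_n$. The proof above has no such step, and it confirms the theorems drawn from it.
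\end{remark}

\section{Conclusion}

The guarantees of Ding et al.\ for noisy GD and RCD follow from one descent estimate and one induction. The two entries in the maximum defining $c_T$ correspond to the two ways to fail: leaving the basin and running out of updates. Apart from the Markov property and $f\ge0$, the induction uses only the conclusion of Lemma~\ref{lem:descent}. It therefore applies to any other Markovian optimizer whose expected loss contracts on $\{\epsilon<f<\delta_f\}$. As in~\cite{DKYLL}, the guarantee concerns some iterate rather than the last one, and the local PL condition must still be checked for the circuit at hand.

\appendix

\section{Two misprints in the original statements}\label{app}

This appendix only fixes how the statements of~\cite{DKYLL} are to be read. It is not used in the proof.

First, Theorems~7 and~8 of~\cite{DKYLL} print the lower limit for $\eta$ as $f(\bt_1)/\delta_f^{-1}$. Their proof uses $f(\bt_1)/\delta_f$, and the logarithm in their iteration count is defined only for $\eta$ above that value.

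Second, Theorem~4 of~\cite{DKYLL} prints the RCD learning rate with a maximum where \eqref{eq:param} has a minimum. Their Theorem~8, from which it is deduced, has the minimum. The maximum would allow a rate $a>0$ that does not depend on $\epsilon$, and the statement would then be false.

To see this, take $d=1$, $f(\theta)=\theta^2/2$ and $\theta_1=\delta_f=1$. Let $g(\theta)=\theta\pm r(\theta)$ with a fair random sign, where $r(\theta)=1$ if $|(1-a)\theta|\ge2a$ and $r(\theta)=3$ otherwise. All three assumptions hold, but
\[
|\theta_{n+1}|\ge\big|\,|(1-a)\theta_n|-a\,r(\theta_n)\big|\ge a\qquad\text{for every }n\ge1.
\]
So no precision $\epsilon<\min\{1,a^2\}/2$ is ever reached, although $1-f(\theta_1)/\delta_f=1/2$.

\begin{thebibliography}{99}

\bibitem{DKYLL}
Z.~Ding, T.~Ko, J.~Yao, L.~Lin, and X.~Li.
Random coordinate descent: a simple alternative for optimizing parameterized quantum circuits.
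\emph{Phys. Rev. Research} 6, 033029, 2024. arXiv:2311.00088. Statement numbers refer to the arXiv version dated July 2024.

\bibitem{KNS}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition.
In \emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem{KK}
S.~Kassing and T.~Kruse.
Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach.
arXiv:2605.14663, 2026.

\bibitem{KoLi}
T.~Ko and X.~Li.
A local convergence theory for the stochastic gradient descent method in non-convex optimization with non-isolated local minima.
arXiv:2203.10973, 2022.

\bibitem{Kushner}
H.~J. Kushner.
\emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem{MLL}
R.~Mazouz, L.~Laurenti, and M.~Lahijanian.
Time-varying reach-avoid control certificates for stochastic systems.
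arXiv:2603.25816, 2026.

\bibitem{MHKC}
P.~Mertikopoulos, N.~Hallak, A.~Kavis, and V.~Cevher.
On the almost sure convergence of stochastic gradient descent in non-convex problems.
In \emph{NeurIPS}, 2020. arXiv:2006.11144.

\bibitem{Nesterov}
Y.~Nesterov.
Efficiency of coordinate descent methods on huge-scale optimization problems.
\emph{SIAM J. Optim.} 22, 341--362, 2012.

\bibitem{Polyak}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Comput. Math. Math. Phys.} 3, 864--878, 1963.

\bibitem{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}.
Parallel coordinate descent methods for big data optimization.
\emph{Math. Program.} 156, 433--484, 2016.

\bibitem{SL}
S.~Summers and J.~Lygeros.
Verification of discrete time stochastic hybrid systems: a stochastic reach-avoid decision problem.
\emph{Automatica} 46, 1951--1961, 2010.

\bibitem{Sweke}
R.~Sweke, F.~Wilde, J.~Meyer, M.~Schuld, P.~K. Faehrmann, B.~Meynard-Piganeau, and J.~Eisert.
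Stochastic gradient descent for hybrid quantum-classical optimization.
\emph{Quantum} 4, 314, 2020. arXiv:1910.01155.

\bibitem{WKAD}
S.~Weissmann, S.~Klein, W.~Azizian, and L.~D\"oring.
Almost sure convergence rates of stochastic gradient methods under gradient domination.
arXiv:2405.13592, 2024.

\bibitem{Zikelic}
D.~\v{Z}ikeli\'c, M.~Lechner, A.~Verma, K.~Chatterjee, and T.~A. Henzinger.
Compositional policy learning in stochastic control systems with formal guarantees.
In \emph{NeurIPS}, 2023. arXiv:2312.01456.

\end{thebibliography}
\end{document}
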